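# Exact Sample–Time Tradeoffs for a Rare Component in Mixed Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of two $k$-sparse linear regressions in $\mathbb R^p$ with disjoint supports, in which one component has weight $\phi\to0$. The sign symmetry behind the known $k$-to-$k^2$ gap is absent here. We ask how much computation is needed to find the rare signal from $n=k\phi^{-a}$ samples at a fixed signal-to-noise ratio $s$. For $s>1/4$ there is an interval of exponents $a$ in which recovery is possible but requires exponentially many statistical queries, and we determine the exact exponential rate. An explicit algorithm recovers both signals in time $\binom pk^{\rho(a)+o(1)}$, where $\rho(a)=(1+1/s-a^2)/(a-1)^2$, and every statistical query algorithm needs $\binom pk^{\rho(a)-o(1)}$ queries. For $1/4<s<1/3$, the exponent jumps from $1/s-3$ to zero at $a=2$. Behind these bounds is a dimension-free theorem for an arbitrary class of signals. Up to a factor polynomial in $1/\phi$ and an arbitrarily small change of angle, the query complexity of detection is the number of spherical caps of angle $\arccos\sqrt{\rho(a)}$ needed to cover the class.

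## 1 Introduction

Our subject is a mixture of two regressions in which one component generates a vanishing fraction of the data.

**Definition 1 (Rare-component model).** Let $x\sim\mathcal N(0,I_p)$, $w\sim\mathcal N(0,1)$ and $z\sim\mathrm{Bernoulli}(\phi)$ be independent, and let
$$y=z\langle\beta_1,x\rangle+(1-z)\langle\beta_2,x\rangle+w,$$
where $\beta_1\perp\beta_2$ and $\|\beta_1\|^2=\|\beta_2\|^2=s$. The task is to recover the signals from $n$ independent copies of $(x,y)$. The signal-to-noise ratio $s$ is fixed, $\phi\to0$, and both are known. We write the rare signal as $\beta_1=\sqrt s\,v$.

Arpino and Venkataramanan [AV23] showed that, for fixed weights, the hardness of mixed sparse linear regression comes from symmetry. When $\phi=1/2$ and $\beta_1=-\beta_2$, they give low-degree evidence that running time $\exp(\tilde\Omega(k^2/n))$ is necessary. When no coordinate of $\phi\beta_1+(1-\phi)\beta_2$ cancels, their thresholding algorithm CORR finds the joint support from $O(k\log p)$ samples.

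The constant in the second statement grows like $\phi^{-2}$. If the labels were observed, order $\phi^{-1}$ would suffice. This suggests a question at the opposite end from the balanced mixture: *how much computation does it take to find the rare signal from $n=k\phi^{-a}$ samples, for $1<a<2$?*

**Signal Priors.** In the *sparse model*, each signal has $k$ nonzero entries, equal to $\pm\sqrt{s/k}$, and the supports are disjoint. Independent random supports are disjoint with high probability when $k=o(\sqrt p)$. Our algorithms work for every such pair. Our lower bounds reveal $\beta_2$ and draw $v$ from the uniform prior $\pi_k$. For this model we use the scaling
$$k=p^{\theta+o(1)},\qquad \phi=p^{-\gamma+o(1)},\qquad n=k\phi^{-a+o(1)},\tag{1}$$
with fixed $\theta\in(0,1)$, $\gamma>0$ and $a>1$. We also consider an arbitrary class $\mathcal V$ of unit vectors $v\perp\beta_2$.

**Notation.** A *$\rho$-cap* is a set $\{v:\langle h,v\rangle\ge\sqrt\rho\}$, where the centre $h$ is a unit vector orthogonal to $\beta_2$. Let $\mathrm{Cov}(\mathcal V,\rho)$ be the least number of $\rho$-caps that cover $\mathcal V$. We write $\Pi_V$ for orthogonal projection onto $V$, and $\bar\Phi$ for the standard normal tail. Constants $c,C$ may change between lines. They depend on $s$ and on fixed exponents, but never on $p,k,\phi$ or $\mathcal V$.

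### 1.1 Our Contributions

Define
$$a_{\rm IT}=\min\Big\{2,\frac{1+\sqrt{1+2/s}}2\Big\},\qquad a_{\rm alg}=\min\Big\{2,\sqrt{1+1/s}\Big\},\qquad \rho(a)=\frac{1+1/s-a^2}{(a-1)^2}.$$
We call $(a_{\rm IT},a_{\rm alg})$ the *hard window*. It is nonempty exactly when $s>1/4$. Across it, $\rho(a)$ decreases from $1$ to $\max\{0,1/s-3\}$.

**Query complexity is a covering number.** In the hard window, one statistical query can recognize a guess whose correlation with $v$ exceeds $\sqrt{\rho(a)}$ by a constant. We prove that no query can do much more: the signals that any one query detects lie in $\mathrm{poly}(1/\phi)$ caps of nearly that angle. Exhaustive search for a warm start is therefore essentially optimal among query algorithms, for every signal class.

**The exact tradeoff for sparse signals.** In the sparse model the covering number is $\binom pk^{\rho(a)+o(1)}$, and we give an exact recovery algorithm with this running time. For example, at $s=1$ the hard window is $1.366\ldots<a<1.414\ldots$. With $n=k\phi^{-1.4}$ samples, the cost is $\binom pk^{1/4+o(1)}$.

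**A jump in running time.** For $s\ge1/3$, the exponent decreases continuously to zero as samples are added. For $1/4<s<1/3$, it exceeds $1/s-3$ throughout the hard window, yet linear time suffices once $a>2$.

| Sample exponent | Algorithm | Lower bound |
|---|---|---|
| $a<a_{\rm IT}$ | none exists | recovery is impossible |
| $a_{\rm IT}<a<a_{\rm alg}$ | time $\binom pk^{\rho(a)+o(1)}$ | $\binom pk^{\rho(a)-o(1)}$ queries |
| $a_{\rm alg}<a\le 2$ | time $O(np)$ | |
| $a>2$ | time $O(np)$ [AV23] | |

*Table 1: The sparse model under (1). The first three rows are proved here.*

### 1.2 Connections to Previous Work

Hardness of the symmetric mixture was established for statistical queries in [FLWY18], by reduction from a variant of planted clique in [BB20], and for low-degree polynomials in [AV23]. Algorithms for sparse mixtures with binary signals appear in [MP22], and for imbalanced dense mixtures in [ZN23]. Mixtures of regressions with Gaussian design can now be learned in polynomial time from polynomially many samples [MLR26]. The theory of multi-index models [DLB25] gives the dependence of the efficient sample size on the dimension, but treats $\phi$ as a constant. None of these results gives the time needed at a prescribed power of $\phi$.

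Small subpopulations also cause computational barriers in list-decodable regression [DKPPS21], where an adversary designs the remaining data. They do so in planted linear regression [CS26] too, where a few samples of a single regression are noiseless. Our model has two ordinary regressions with the same noise. We know of no earlier bound for a mixture of regressions that identifies the constant in an exponential query complexity.

Several of our ingredients have earlier sources.

- For a *known* direction in which a rare Gaussian component has variance $1+\lambda$, the sample exponent $\min\{2,1+1/\lambda\}$ is the classical detection boundary [CJJ11, K21]. Counting exceedances is the idea behind higher criticism [DJ04].
- Averaging covariates over a slice of the response is sliced inverse regression [L91].
- Guessing part of a support and then completing it is used for sparse PCA in [DKWB24].
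- Feldman [F17] characterizes query complexity abstractly, through covers by sets that a single query can distinguish. Our main theorem identifies those sets geometrically.
- Our covering lemma adapts the greedy proof of the sunflower lemma [ER60]. Appendix B.2 uses the standard pairwise correlation argument [FGRVX17] and a conditional Hermite expansion as in [DLB25].

### 1.3 The Statistical Query Model

A *query* is a measurable function $f(x,y)\in[0,1]$. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(N)$ of [FGRVX17] may return any number within
$$\max\big\{1/N,\ \sqrt{\mu(1-\mu)/N}\big\}$$
of $\mu$. We call such an answer *valid*. Algorithms may be adaptive, and must succeed for all valid answers.

By Bernstein's inequality, $n$ samples answer $q$ fixed queries simultaneously with $N$ of order $n/\log q$. Following the calibration in [WGL15, FLWY18], an *$(n,q)$-algorithm* makes at most $q$ queries to $\mathrm{VSTAT}(n/\log q)$, where $q\ge p$.

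## 2 Main Results

### 2.1 Lower bounds

We begin with a detection problem. It asks whether the rare samples follow a second regression or are unrelated to the covariates.

**Definition 2 (Detection variant).** Let $\beta_2$ be known. Let $G$ and $M_v$ be the laws of $(x,y)$ given $z=0$ and $z=1$, respectively. Let $M_0$ be the law under which $x\sim\mathcal N(0,I_p)$ and $y\sim\mathcal N(0,1+s)$ are independent. The task is to distinguish
$$Q=(1-\phi)G+\phi M_0\qquad\text{from}\qquad P_v=(1-\phi)G+\phi M_v,\quad v\in\mathcal V.$$
The *advantage* of a test under a prior $\pi$ is its probability of rejecting $Q$ under $P_v$ with $v\sim\pi$, minus that probability under $Q$.

**Theorem 1 (One query detects few caps).** Let $a$ lie in the hard window and let $0<\rho_-<\rho(a)$. There is $C=C(s,a,\rho_-)$ such that the following holds for all $\phi\le1/C$ and all $p$.

For every query $f$, the number $\mathbb E_Gf$ is a valid $\mathrm{VSTAT}(\phi^{-a})$ answer under $Q$. It is also valid under $P_v$ for every $v$ outside a union of at most $\phi^{-C}$ $\rho_-$-caps. Consequently, with this oracle:

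1. deterministic detection over $\mathcal V$ needs at least $\phi^{C}\,\mathrm{Cov}(\mathcal V,\rho_-)$ queries;
2. under any prior $\pi$, a randomized algorithm with $q$ queries has advantage at most $q\phi^{-C}$ times the largest $\pi$-measure of a $\rho_-$-cap.

The next theorem expresses the bound in terms of the sample size, including the factor $k$.

**Theorem 2 (Lower bound for sparse signals).** Assume (1), with $a$ in the hard window, and let $v\sim\pi_k$. Fix $0<\rho_-<\rho(a)$. Every randomized $(n,q)$-algorithm with $q\le\binom pk^{\rho_-}$ has detection advantage $o(1)$, and outputs $\beta_1$ with probability $o(1)$.

We also record two bounds that do not involve an oracle. As in [AV23], $1+\chi^2_{\le D}$ denotes the squared norm of the projection of the likelihood ratio onto polynomials of degree at most $D$.

**Proposition 3.** Assume (1), and let $v\sim\pi_k$.

1. If $a<a_{\rm IT}$, every estimator outputs $\beta_1$ with probability $o(1)$.
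2. If $a<a_{\rm alg}$ and $\theta<1/2$, then $\chi^2_{\le D}(\mathbb E_vP_v^{\otimes n}\,\|\,Q^{\otimes n})=o(1)$ for $D=ck\log p$.

### 2.2 Algorithms

For $1<a\le\sqrt{1+1/s}$ and a unit vector $h\perp\beta_2$, define
$$\xi_h=\frac{y-a\langle\beta_2,x\rangle+c_a\langle h,x\rangle}{\sqrt{2-2(a-1)s}},\qquad c_a=(a-1)\sqrt{s\rho(a)},\qquad T=\sqrt{2a\log(1/\phi)}.\tag{2}$$
This score differs from the usual residual: it subtracts $a$ times the fit of the common component.

**Definition 3 (SCAN).** Given a finite set $\mathcal H$ of unit vectors orthogonal to $\beta_2$, estimate $\Pr(\xi_h>T)$ for each $h\in\mathcal H$. Reject $Q$ if some estimate exceeds $4\phi^a$. Return the vector $\hat h$ with the largest estimate.

**Theorem 4 (Success of SCAN).** Let $a$ lie in the hard window and let $\rho(a)<\rho_+<1$. There are constants $C,\eta>0$ such that the following holds for $\phi\le1/C$. If the $\rho_+$-caps centred in $\mathcal H$ cover $\mathcal V$, then SCAN solves detection with $|\mathcal H|$ queries to $\mathrm{VSTAT}(\phi^{-a})$. Under $P_v$, its output satisfies $\langle\hat h,v\rangle\ge\sqrt{\rho(a)}+\eta$.

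**Definition 4 (TAIL-CORR).** In the sparse model, perform the following steps.

1. Estimate $\beta_2$ from the positions and signs of the $k$ entries of $\sum_i y_ix_i$ that are largest in magnitude.
2. Run SCAN with empirical frequencies from the first half of the data. Take $\mathcal H$ to be all vectors with $k'=\lceil\rho_+k\rceil$ nonzero entries $\pm1/\sqrt{k'}$, supported outside $\operatorname{supp}\beta_2$.
3. For each $j\notin\operatorname{supp}\beta_2$, let $h_j$ be $\hat h$ with entry $j$ set to zero, renormalized. Let $I_j$ be the samples in the second half with $\xi_{h_j}>T$, and let
$$U_j=|I_j|^{-1/2}\sum_{i\in I_j}x_{ij},$$
with $U_j=0$ if $I_j$ is empty. Output $\hat\beta_{1,j}=\sqrt{s/k}\,\operatorname{sign}(U_j)\,\mathbb 1\{|U_j|>2\sqrt{\log p}\}$, and zero on $\operatorname{supp}\beta_2$.

**Theorem 5 (Exact recovery).** Consider the sparse model, with $k$ and $\phi$ as in (1).

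1. Let $a$ lie in the hard window and let $\rho(a)<\rho_+<1$. If $n\ge Ck\phi^{-a}\log p$, then TAIL-CORR outputs $(\beta_1,\beta_2)$ with probability $1-o(1)$, in time $n\binom pk^{\rho_++o(1)}$.
2. For every $s>0$, if $n\ge Ck\phi^{-a_{\rm alg}}\log p$, then both signals can be recovered with probability $1-o(1)$ in time $O(np)$.

### 2.3 The resulting tradeoffs

**Corollary 6.** Let $a$ lie in the hard window and let $0<\rho_-<\rho(a)<\rho_+<1$. For small $\phi$ and every class $\mathcal V$, the deterministic query complexity $q^*$ of detection with $\mathrm{VSTAT}(\phi^{-a})$ satisfies
$$\phi^C\,\mathrm{Cov}(\mathcal V,\rho_-)\ \le\ q^*\ \le\ \mathrm{Cov}(\mathcal V,\rho_+).$$
In the sparse model under (1), the least $q$ for which an $(n,q)$-algorithm solves detection is $\binom pk^{\rho(a)+o(1)}$. Exact recovery from $n$ samples is possible in time $\binom pk^{\rho(a)+o(1)}$.

*Proof.* The display combines Theorems 1 and 4. For the sparse model, the lower bound is Theorem 2. For the upper bounds, apply Theorems 4 and 5 with an exponent slightly below $a$, which absorbs the factors $\log p$ and $\phi^{o(1)}$. Then use the continuity of $\rho$. ∎

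The display also applies without sparsity. The full sphere has covering number $(1-\rho)^{-p/2+o(p)}$ [W67]. Hence, if $\phi\to0$ and $\log(1/\phi)=o(p)$, dense two-component regression has query complexity $(1-\rho(a))^{-p/2+o(p)}$.

**Remark.** Theorems 1 and 4 extend to any known Gram matrix of two non-collinear signals. Subtracting a multiple of $\langle\beta_2,x\rangle$ from $y$ makes the signals orthogonal, with $\|\beta_1\|^2=s$ and $\|\beta_2\|^2=s'$. Then
$$\rho(a)=\frac{1-(a-1)s-a(a-1)s'}{s(a-1)^2},\tag{3}$$
and the hard window is $\{a\in(1,2):0<\rho(a)<1\}$. The appendices prove both theorems in this generality.

## 3 Proof Ideas

**The origin of $\rho(a)$.** Let $r=y-\langle\beta_2,x\rangle$. For a common sample, $(x,r)$ is standard Gaussian. Suppose we know a direction whose squared correlation with $v$ is $\rho$. The best standardized linear score then has variance $1+\lambda(\rho)$ on rare samples, where $\lambda(\rho)=s+\sqrt{s^2+s(1+\rho)}$. Rare samples overtake common ones at tail probability about $\phi^{1+1/\lambda(\rho)}$. Equating this with $\phi^a$ gives $\rho=\rho(a)$.

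**The lower bound.** The relevant likelihood ratios have finite moments only up to an order close to $a<2$, so we use fractional moments in place of pairwise correlations. Suppose one query detects many signals that are nearly orthogonal outside a low-dimensional subspace $V$. It then detects their average. Conditional Jensen's inequality shows that this average is no easier to detect than the projections of the signals onto $V$. Those projections must therefore be large. A greedy argument converts this restriction into a cover by polynomially many caps.

**Recovery.** SCAN supplies a score for which a constant fraction of the exceedances are rare samples. There are at least about $k\log p$ exceedances, so averaging their covariates and thresholding reveals $\beta_1$.

## 4 Discussion

Mixed sparse regression has a hard regime that involves no symmetry between the signals. Its tradeoff also has a different shape. In the symmetric problem, saving a small polynomial factor in samples leads to a subexponential time bound. For a rare component, any polynomial saving below $k\phi^{-a_{\rm alg}}$ already costs $\exp(\Omega(k\log p))$ queries.

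The exponent $\rho(a)$ is proved optimal only for statistical queries. Proposition 3 gives separate evidence for exponential hardness, but not for the constant. Fast matrix multiplication might evaluate many queries at once, as it does for sparse parities [V15]. Our exact recovery theorem also assumes equal amplitudes, disjoint supports and known parameters. Removing these assumptions, and deriving the hard window from planted clique, remain open.

## Appendix A. Gaussian Preliminaries

We allow $\|\beta_2\|^2=s'$ and put $S=s+s'$. In the sparse model $s'=s$. Let $\lambda(\rho)$ be the larger root of $t^2-St-(s'+s\rho)$. It increases with $\rho\ge0$, and the other root is nonpositive. Evaluating the polynomial at $t=1/(b-1)$ shows that, for $b>1$ and $\rho(\cdot)$ as in (3),
$$(b-1)\lambda(\rho)<1\iff\rho<\rho(b).\tag{4}$$

For $u\perp\beta_2$ with $\|u\|\le1$, put $\sigma_u^2=1+s(1-\|u\|^2)$. Let $M_u$ be the law of $(x,y)$ when $y=\sqrt s\langle u,x\rangle+\sigma_uw$. This includes $M_v$ and $M_0$. Write
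$$L_u=\frac{dM_u}{dG},\qquad r=y-\langle\beta_2,x\rangle,\qquad g_u=\frac{y-\sqrt s\langle u,x\rangle}{\sigma_u}.$$
For a subspace $V\perp\beta_2$, let $Z_V=y^2+\|\Pi_Vx\|^2$, and let $\mathcal F_V$ be generated by $(y,\langle\beta_2,x\rangle,\Pi_Vx)$.

**Lemma 7 (Fractional moments).** Let $b>1$ and $\rho\in[0,1]$ satisfy $\rho<\rho(b)$. There are $\kappa,C>0$, independent of $V$, such that whenever $\|u\|^2\le\rho$,
$$\mathbb E_{M_u}\big[L_u^{b-1}e^{\kappa Z_V}\big]\le C\,2^{\dim V}.$$

*Proof.* Under $G$, the vector $(x,r)$ is standard Gaussian. Under $M_u$ it is centred Gaussian with covariance
$$\Sigma=I+\begin{pmatrix}0&\delta\\ \delta^\top&S\end{pmatrix},\qquad\delta=\sqrt s\,u-\beta_2.$$
Since $\|\delta\|^2=s'+s\|u\|^2$, the matrix $\Sigma-I$ has exactly one positive eigenvalue, $\lambda(\|u\|^2)$. Also $\det\Sigma=\sigma_u^2\ge1$. Writing $(x,r)=\Sigma^{1/2}\zeta$, we get
$$L_u=\sigma_u^{-1}\exp\big(\tfrac12\zeta^\top(\Sigma-I)\zeta\big)\le\exp\big(\tfrac12\lambda(\rho)\zeta_1^2\big),$$
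where $\zeta_1$, the coordinate along the top eigenvector, is standard normal under $M_u$.

By (4), we can choose $t>1$ with $t(b-1)\lambda(\rho)<1$. Then $\mathbb E_{M_u}L_u^{t(b-1)}\le C$. Let $t'$ be the conjugate exponent and let $\kappa=1/(4t'(2+s))$. Under $M_u$, the Gaussian vector $(y,\Pi_Vx)$ has covariance of norm at most $2+s$. Hence $\mathbb E_{M_u}e^{t'\kappa Z_V}\le2^{(\dim V+1)/2}$. Hölder's inequality completes the proof. ∎

Let $m_\tau$ be the ratio of the standard bivariate normal density with correlation $\tau$ to the product of its marginals. With $H_j$ the orthonormal Hermite polynomials, Mehler's formula reads
$$m_\tau(g,g')=\frac1{\sqrt{1-\tau^2}}\exp\frac{2\tau gg'-\tau^2(g^2+g'^2)}{2(1-\tau^2)}=\sum_{j\ge0}\tau^jH_j(g)H_j(g').$$
Using $2|gg'|\le g^2+g'^2$, we obtain
$$m_\tau(g,g')\le2\exp\big(|\tau|(g^2+g'^2)/2\big)\qquad\text{for }|\tau|\le1/2.\tag{5}$$

**Lemma 8 (Conditioning).** Let $v,v'\perp\beta_2$ be unit vectors with projections $u,u'$ onto $V$. Then
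$$\mathbb E_G[L_v\mid\mathcal F_V]=L_u,\qquad\mathbb E_G[L_vL_{v'}\mid\mathcal F_V]=L_uL_{u'}\,m_\tau(g_u,g_{u'}),$$
where $\tau=s\langle v-u,v'-u'\rangle/(\sigma_u\sigma_{u'})$.

*Proof.* With $\varphi$ the standard normal density,
$$L_v=\frac{\varphi(\sigma_ug_u-\sqrt s\langle v-u,x\rangle)}{\varphi(r)},\qquad L_u=\frac{\varphi(g_u)}{\sigma_u\varphi(r)}.$$
Under $G$, the part of $x$ orthogonal to $V$ and $\beta_2$ is independent of $\mathcal F_V$. Integrate it out of the product of the numerators of $L_v$ and $L_{v'}$. The result is the density, at $(\sigma_ug_u,\sigma_{u'}g_{u'})$, of
$$\big(\sqrt s\langle v-u,x\rangle+w,\ \sqrt s\langle v'-u',x\rangle+w'\big),$$
where $w,w'$ are independent standard normals. This pair has variances $\sigma_u^2,\sigma_{u'}^2$ and correlation $\tau$. The first identity is the same calculation with one factor. ∎

## Appendix B. Proofs of the Lower Bounds

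### B.1 Arbitrary signal classes

Let $\rho,\epsilon\in(0,1)$ and $d=\lceil\epsilon^{-2}\rceil$. Call unit vectors $v_1,\dots,v_J\perp\beta_2$ a *$(\rho,\epsilon)$-sunflower* if some subspace $V\perp\beta_2$ of dimension at most $d$ satisfies
$$\|\Pi_Vv_i\|^2\le\rho\quad\text{for all }i,\qquad|\langle\Pi_{V^\perp}v_i,\Pi_{V^\perp}v_j\rangle|\le\epsilon\quad\text{for all }i\ne j.\tag{6}$$

**Lemma 9 (A sunflower or a small cover).** Let $B$ be a set of unit vectors orthogonal to $\beta_2$ that contains no $(\rho,\epsilon)$-sunflower of size $J$. Then there is a family of at most $J^d$ subspaces of $\beta_2^\perp$, each of dimension at most $d$, such that every $v\in B$ has $\|\Pi_Vv\|^2>\rho$ for some member $V$.

*Proof.* Build a tree of subspaces with root $\{0\}$. At a node $V$ of depth less than $d$, greedily choose a maximal family in $B$ satisfying (6). It has fewer than $J$ members. The children of $V$ are the spaces $V+\operatorname{span}(v_i)$, one for each member. The tree has at most $\sum_{i\le d}(J-1)^i\le J^d$ nodes.

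Fix $v\in B$ and a node $V$ of depth less than $d$ with $\|\Pi_Vv\|^2\le\rho$. If $v$ belongs to the chosen family, then some child contains $v$. Otherwise, maximality gives a member $v_i$ with $|\langle\Pi_{V^\perp}v,\Pi_{V^\perp}v_i\rangle|>\epsilon$. Moving to the corresponding child increases $\|\Pi_Vv\|^2$ by more than $\epsilon^2$. Since $d\epsilon^2\ge1$, the squared projection exceeds $\rho$ within $d$ steps from the root. ∎

**Lemma 10 (Averaging over a sunflower).** Let $b\in(1,2]$ and $\rho\in(0,1)$ satisfy $\rho<\rho(b)$. There are $\epsilon,C>0$ such that every $(\rho,\epsilon)$-sunflower $v_1,\dots,v_J$ satisfies
$$\mathbb E_G\big[\bar L^{\,b}\,\mathbb 1_{\mathcal E}\big]\le C,\qquad\text{where }\bar L=\frac1J\sum_iL_{v_i},\quad\mathcal E=\{r^2\le2\log J\}.$$

*Proof.* Take $\kappa$ from Lemma 7, and let $\epsilon=\min\{\frac12,\frac1{2s},\frac{\kappa}{s(1+s)}\}$. Let $V$ satisfy (6), and put
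$$u_i=\Pi_Vv_i,\qquad\tilde L=\frac1J\sum_iL_{u_i},\qquad R_i=\frac1J\sum_{j\ne i}L_{v_j},\qquad W=2e^{\kappa Z_V}.$$
We have $L_{v_i}\le e^{r^2/2}$ everywhere, so $\bar L\le1+R_i$ on $\mathcal E$. Since $0<b-1\le1$,
$$\mathbb E_G[\bar L^{\,b}\mathbb 1_{\mathcal E}]=\frac1J\sum_i\mathbb E_{M_{v_i}}[\bar L^{\,b-1}\mathbb 1_{\mathcal E}]\le1+\frac1J\sum_i\mathbb E_{M_{v_i}}R_i^{b-1}.\tag{7}$$

For $i\ne j$, the correlation in Lemma 8 satisfies $|\tau|\le s\epsilon\le1/2$. Cauchy–Schwarz gives $g_{u_i}^2\le(1+s)Z_V$. By (5), every factor $m_\tau(g_{u_i},g_{u_j})$ is therefore at most $W$. Bayes' formula and Lemma 8 yield
$$\mathbb E_{M_{v_i}}[R_i\mid\mathcal F_V]=\frac{\mathbb E_G[L_{v_i}R_i\mid\mathcal F_V]}{L_{u_i}}\le W\tilde L.$$
Apply conditional Jensen's inequality to the concave function $t^{b-1}$, and use $W\ge1$. This gives
$$\mathbb E_{M_{v_i}}R_i^{b-1}\le\mathbb E_G\big[L_{u_i}W\tilde L^{b-1}\big].$$
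Averaging over $i$ and using the convexity of $t^b$, the last term of (7) is at most
$$\mathbb E_G[W\tilde L^b]\le\frac1J\sum_i\mathbb E_G[WL_{u_i}^b]=\frac1J\sum_i\mathbb E_{M_{u_i}}[WL_{u_i}^{b-1}].$$
By Lemma 7 this is at most $C2^d$, which does not depend on $J$ or $p$. ∎

**Proof of Theorem 1.** By continuity, choose $b\in(a,2)$ and $\rho$ with $\rho_-<\rho<\rho(b)<1$. Take $\epsilon$ from Lemma 10. Let $N=\phi^{-a}$ and $J=\lceil\phi^{-2(1+S)}\rceil$. Fix a query $f$, and put
$$\bar f=f-\mathbb E_Gf,\qquad A=\operatorname{Var}_Gf,\qquad\Delta=\max\{1/N,\sqrt{A/(2N)}\}.$$

*The tolerance.* Both $P_v$ and $Q$ dominate $(1-\phi)G$. Under either law, the mean $\mu$ of $f$ therefore satisfies $\mu(1-\mu)\ge\operatorname{Var}f\ge A/2$. So every answer within $\Delta$ of the mean is valid. Bound the maximum defining $\Delta$ below by the geometric mean with weights $2/b-1$ and $2-2/b$. This gives
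$$\Delta\ge(A/2)^{1-1/b}\,\phi^{a/b}.\tag{8}$$
The conjugate exponent $b'$ is at least $2$, and $|\bar f|\le1$. Hence $\|\bar f\|_{L^{b'}(G)}\le A^{1-1/b}$.

*The null.* By Hölder's inequality and Lemma 7,
$$|\mathbb E_Qf-\mathbb E_Gf|=\phi\,|\mathbb E_G[L_0\bar f]|\le C\phi A^{1-1/b}.$$
Since $a<b$, (8) shows that this is at most $\Delta$ for small $\phi$.

*The alternatives.* Define
$$B^\pm=\{v:\pm(\mathbb E_{P_v}f-\mathbb E_Gf)>\Delta\}.$$
Suppose one of these sets contains a $(\rho,\epsilon)$-sunflower of size $J$. Under each $M_v$ we have $r\sim\mathcal N(0,1+S)$, so $M_v(\mathcal E^c)\le2J^{-1/(1+S)}\le2\phi^2$. Averaging over the sunflower and applying Hölder's inequality and Lemma 10 gives
$$\Delta<\phi\,|\mathbb E_G[\bar L\bar f]|\le C\phi A^{1-1/b}+2\phi^3\le\big(C\phi^{1-a/b}+2\phi^{3-a}\big)\Delta.$$
This is false for small $\phi$, so Lemma 9 applies to both sets.

In each subspace that the lemma provides, take a $(\sqrt\rho-\sqrt{\rho_-})$-net of the unit sphere. Each net has constant size. Every $v\in B^+\cup B^-$ has inner product at least $\sqrt{\rho_-}$ with some net point. Thus $B^+\cup B^-$ is covered by $CJ^d\le\phi^{-C}$ $\rho_-$-caps.

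*The consequences.* Fix the algorithm's randomness, and answer each query $f$ by $\mathbb E_Gf$. The resulting transcript does not depend on $v$. It is valid under $Q$, and under $P_v$ unless $v$ lies in one of $q\phi^{-C}$ caps. A deterministic algorithm can therefore succeed only if those caps cover $\mathcal V$. For a randomized algorithm, apply a union bound and average over its randomness. ∎

### B.2 Sparse signals

**Lemma 11 (Measure of caps).** Under (1), for fixed $\rho\in(0,1)$, every $\rho$-cap has $\pi_k$-measure at most $\binom pk^{-\rho+o(1)}$, uniformly in its centre.

*Proof.* Let $h$ be the centre, let $R=\log p$, and let $F$ be the set of coordinates where $h$ exceeds $1/\sqrt{Rk}$ in magnitude. Then $|F|\le Rk$, and
$$\langle h,v\rangle\le\sqrt{|F\cap\operatorname{supp}v|/k}+R^{-1/2}.$$
A vector in the cap therefore has at least $(\rho-o(1))k$ support coordinates in $F$. This event has probability at most $2^k\big(Rk/(p-k)\big)^{(\rho-o(1))k}$. Finally, $\log\binom pk=(1+o(1))k\log(p/k)$. ∎

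An $(n,q)$-algorithm with few queries has a more accurate oracle than Theorem 1 allows. We treat that case with a second moment under $Q$.

Let $\psi=\phi L_0/(1-\phi+\phi L_0)$ and $\nu=s/(1+s)$. The pair $(g_0,\langle v,x\rangle)$ has correlation $\sqrt\nu$ under $M_v$ and is independent under $M_0$. So $L_v/L_0=m_{\sqrt\nu}(g_0,\langle v,x\rangle)$, and Mehler's formula gives
$$\frac{dP_v}{dQ}=1+\psi\sum_{j\ge1}\nu^{j/2}H_j(g_0)H_j(\langle v,x\rangle).\tag{9}$$
Under $Q$, the projection of $x$ onto $\beta_2^\perp$ is standard Gaussian and independent of $(\psi,g_0)$. Also $\psi\,dQ=\phi\,dM_0$. Therefore
$$\mathbb E_Q\Big[\frac{dP_v}{dQ}\frac{dP_{v'}}{dQ}\Big]=1+K(\langle v,v'\rangle),$$
where
$$K(t)=\sum_{j\ge1}\omega_jt^j,\qquad\omega_j=\phi\nu^j\,\mathbb E_{M_0}[\psi H_j(g_0)^2]\ge0.$$

**Lemma 12.** We have $K(1)\le s$. For each $b\in(1,a_{\rm alg})$, there is a constant $t_0\in(0,1)$ with $K(t_0)\le C\phi^b$.

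*Proof.* The first claim follows from $\omega_j\le\nu^j$. For the second, note that
$$\psi\le\min\{1,2\phi L_0\}\le2(\phi L_0)^{b-1}.$$
Since $\rho(b)>0$, Lemma 7 applies with $\rho=0$. Take $t_0=\min\{1/2,\kappa\}$. By (5),
$$K(t_0)\le\phi\,\mathbb E_{M_0}[\psi\,m_{\nu t_0}(g_0,g_0)]\le4\phi^b\,\mathbb E_{M_0}[L_0^{b-1}e^{\kappa y^2}]\le C\phi^b.\qquad∎$$

**Proof of Theorem 2.** Choose $b\in(a,a_{\rm alg})$ and $\rho$ with $\rho_-<\rho<\rho(b)$. Take $t_0$ from Lemma 12, and let $N=n/\log q$. It suffices to give an answering rule that does not depend on $v$, is valid under $Q$, and remains valid under $P_v$ throughout the run with probability $1-o(1)$.

*Case 1: $\log q>kt_0^2/16$.* Here $N\le\phi^{-b}$ for large $p$. Answer with $\mathbb E_Gf$. By Theorem 1, applied with exponent $b$, and Lemma 11, some answer is invalid with probability at most
$$q\phi^{-C}\binom pk^{-\rho+o(1)}=o(1).$$

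*Case 2: $\log q\le kt_0^2/16$.* Answer with $\mathbb E_Qf$. For a fixed query, let $B$ be the set of $v$ for which this answer is invalid and too small. The case of an answer that is too large is identical. Let $P_B$ be the average of $P_v$ over $B$.

For $v\in B$, put $\mu=\mathbb E_{P_v}f$ and $\Delta_v=\mu-\mathbb E_Qf$. Invalidity gives $\Delta_v>1/N$ and $\Delta_v^2>\mu(1-\mu)/N$. Hence
$$\operatorname{Var}_Qf\le\mu(1-\mu)+\Delta_v<2N\Delta_v^2.$$
If $B$ is nonempty, averaging $\Delta_v$ over $B$ and applying Cauchy–Schwarz gives
$$\chi^2(P_B\|Q)\ge1/(2N).\tag{10}$$

Suppose $\pi_k(B)\ge q^{-2}$. For any unit vector $h$, the independent signs of $v$ make $\langle h,v\rangle$ sub-Gaussian with variance proxy $1/k$. So $\mathbb E\,e^{k\langle h,v\rangle^2/4}\le\sqrt2$, and the same expectation conditioned on $B$ is at most $\sqrt2q^2$. By the inequalities of Jensen and Markov,
$$\mathbb E_B\langle h,v\rangle^2\le\frac{12\log q}k,\qquad{\Pr}_B(|\langle h,v\rangle|>t_0)\le\sqrt2\,e^{-kt_0^2/8}.$$
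The first bound also gives $\|\mathbb E_Bv\|^2\le12\log q/k$. By Lemma 12, $\omega_1\le C\phi^b$, and for $|t|\le1$,
$$K(t)\le\omega_1t+C\phi^bt^2+s\,\mathbb 1\{|t|>t_0\}.$$
It follows that
$$\chi^2(P_B\|Q)=\mathbb E_{v,v'\in B}K(\langle v,v'\rangle)\le C\phi^b\frac{\log q}k+Ce^{-kt_0^2/8}=o(1/N),$$
where the last step uses (1) and $b>a$. This contradicts (10).

Each answer is therefore invalid with probability at most $2q^{-2}$. A union bound over the run gives $2/q=o(1)$. ∎

### B.3 Proof of Proposition 3

*Part 1.* Choose $b\in(a,a_{\rm IT})$, so that $\rho(b)>1$. For $t\ge-1$ we have $(1+t)\log(1+t)-t\le C|t|^b$. Since $dP_v/dG=1+\phi(L_v-1)$, Lemma 7 gives
$$\mathrm{KL}(P_v\|G)\le C\phi^b\,(1+\mathbb E_GL_v^b)\le C\phi^b.$$
The mutual information between $v$ and the data is thus at most $Cn\phi^b=o(k)$. The prior is uniform on at least $2^k$ points, so Fano's inequality proves the claim.

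*Part 2.* Choose $b\in(a,a_{\rm alg})$, so that $nK(t_0)=o(k)$. Enlarge the space of degree-$D$ polynomials by allowing arbitrary square-integrable dependence on the pairs $(y_i,\langle\beta_2,x_i\rangle)$. By (9) and Hermite orthogonality,
$$1+\chi^2_{\le D}\le\mathbb E_{v,v'}F(\langle v,v'\rangle),$$
where $F$ is the power series $(1+K)^n$ truncated at degree $D$. Its coefficients are nonnegative.

For $0\le t\le t_0$, we have $F(t)\le e^{nK(t_0)t/t_0}$. For $t>t_0$, we have $F(t)\le(t/t_0)^De^{nK(t_0)}$. In both cases,
$$F(t)\le\exp\big((D+nK(t_0))\,t/t_0\big).$$
Let $X=|\operatorname{supp}v\cap\operatorname{supp}v'|$. Then $|\langle v,v'\rangle|\le X/k$ and $\Pr(X\ge j)\le\binom kj(k/(p-k))^j$. With $\Gamma=(D+nK(t_0))/(kt_0)$, we obtain
$$1+\chi^2_{\le D}\le\mathbb E\,e^{\Gamma X}\le\exp\big(e^\Gamma k^2/(p-k)\big).$$
For $D=ck\log p$ with $c<(1-2\theta)t_0$, the right side tends to $1$. ∎

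## Appendix C. Proofs for the Algorithms

For general $s'$, the denominator in (2) is $\sqrt{2-(a-1)S}$. By (3),
$$c_a^2=1-(a-1)s-a(a-1)s'.$$
Under $G$, the numerator of $\xi_h$ has variance $1+(a-1)^2s'+c_a^2=2-(a-1)S$. So $\xi_h$ is standard normal.

Under $M_v$, the numerator has variance $1+s+a^2s'+c_a^2+2c_a\sqrt s\,t$, where $t=\langle h,v\rangle$. The same holds under $M_0$ with $t=0$. Substituting $c_a=(a-1)\sqrt{s\rho(a)}$, the variance of $\xi_h$ is
$$\Lambda(t)=\frac a{a-1}+\frac{2c_a\sqrt s}{2-(a-1)S}\big(t-\sqrt{\rho(a)}\big).\tag{11}$$

### C.1 Proof of Theorem 4

Let $\alpha(t)=1+a/\Lambda(t)$. By (11), this function is continuous and strictly decreasing on $[-1,1]$, and $\alpha(\sqrt{\rho(a)})=a$. The mean of the query indexed by $h$ is
$$\mu_h=(1-\phi)\bar\Phi(T)+\phi\,\bar\Phi\big(T/\sqrt{\Lambda(t)}\big).$$
Gaussian tail bounds give $\mu_h\le\phi^a+\phi^{\alpha(t)}$. For $t\ge0$ and small $\phi$, they also give $\mu_h\ge c\phi^{\alpha(t)}/T$.

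The only property of the answers $\hat\mu_h$ that we use is
$$|\hat\mu_h-\mu_h|\le\mu_h/2+\phi^a,\tag{12}$$
which holds for every valid answer.

Under $Q$ we have $t=0$, so $\mu_h\le2\phi^a$ and $\hat\mu_h\le4\phi^a$ for all $h$. SCAN does not reject.

Now consider $P_v$, and put $\iota=(a-\alpha(\sqrt{\rho_+}))/3>0$. Some $h\in\mathcal H$ has $t\ge\sqrt{\rho_+}$, and for small $\phi$ its answer is at least $\phi^{a-2\iota}$. So SCAN rejects. Any $h$ with $\alpha(t)\ge a-\iota$ has an answer of at most $4\phi^{a-\iota}$, which is smaller. Hence $\alpha(\langle\hat h,v\rangle)<a-\iota$. This gives $\langle\hat h,v\rangle\ge\sqrt{\rho(a)}+\eta$ for a constant $\eta>0$. ∎

### C.2 Proof of Theorem 5

*Step 1.* The variable $yx_j$ has mean $(1-\phi)\beta_{2,j}+\phi\beta_{1,j}$ and bounded sub-exponential norm. By Bernstein's inequality, with probability $1-o(1)$,
$$\max_j\Big|\frac1n\sum_iy_ix_{ij}-(1-\phi)\beta_{2,j}-\phi\beta_{1,j}\Big|\le C\sqrt{\frac{\log p}n}=o(k^{-1/2}).\tag{13}$$
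On this event the first step returns $\beta_2$. It therefore suffices to analyze the other steps as if they used the true $\beta_2$.

*Step 2.* Restricting $v$ to any $k'$ support coordinates and normalizing gives an $h\in\mathcal H$ with $\langle h,v\rangle\ge\sqrt{\rho_+}$. Moreover,
$$|\mathcal H|\le2^{k'}\binom p{k'}=\binom pk^{\rho_++o(1)}.$$
By Bernstein's inequality, each empirical frequency violates (12) with probability at most $2e^{-cn\phi^a}$. Since $n\phi^a\ge Ck\log p$, a union bound shows that (12) holds for all $h$ with probability $1-o(1)$.

The proof of Theorem 4 now gives $\langle\hat h,v\rangle\ge\sqrt{\rho(a)}+\eta$. Deleting one entry and renormalizing lowers this by at most $1/\sqrt{kk'}$. For large $k$, every $j$ therefore satisfies $\langle h_j,v\rangle\ge\sqrt{\rho(a)}$.

*Step 3.* Condition on the first half of the data, and fix $j\notin\operatorname{supp}\beta_2$. Write $\xi=\xi_{h_j}$ and $\Lambda=\Lambda(\langle h_j,v\rangle)$. By (11), $a/(a-1)\le\Lambda\le C$. The probability that a sample is both rare and selected is
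$$\mu=\phi\,\bar\Phi(T/\sqrt\Lambda)\ge c\phi^a/T.$$
Since $\bar\Phi(T)\le\phi^a/T$, the total probability of selection is at most $C\mu$. By Chernoff bounds, $I_j$ contains at least $n\mu/4$ rare samples and $|I_j|\le Cn\mu$, except with probability $2e^{-cn\mu}=o(1/p)$.

The score depends on $x_j$ only through $y$. Given $z=0$, the two are independent. Given $z=1$, they are jointly Gaussian with covariance $c_0\beta_{1,j}$, where $c_0=(2-2(a-1)s)^{-1/2}$. Conditionally on all pairs $(z_i,\xi_i)$, the statistic $U_j$ is thus Gaussian, with variance at most $1$ and mean
$$\frac{c_0\beta_{1,j}}{\Lambda\sqrt{|I_j|}}\sum_{i\in I_j}z_i\xi_i.$$
This mean is zero if $\beta_{1,j}=0$. Otherwise it has the sign of $\beta_{1,j}$, and its magnitude is at least
$$cT\sqrt{n\mu/k}\ge c\sqrt{n\phi^a/k}\ge4\sqrt{\log p},$$
provided the constant in the sample size is large enough. Coordinate $j$ is therefore estimated incorrectly with probability at most $2p^{-2}+o(1/p)$. A union bound over $j$ proves correctness. The running time is $O(np|\mathcal H|)$, which proves part 1.

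*Part 2.* If $s>1/3$, take $a=\sqrt{1+1/s}$. Then $c_a=0$, so the score does not depend on $h$, and $\Lambda=a/(a-1)$. Omit Step 2. The analysis of Steps 1 and 3 is unchanged, and they take time $O(np)$.

If $s\le1/3$, then $n\ge Ck\phi^{-2}\log p$. For a large enough constant, the error in (13) is below $\frac13\phi\sqrt{s/k}$. The $k$ largest correlations in magnitude then identify $\beta_2$, and the next $k$ identify $\beta_1$. This is the correlation thresholding method of [AV23]. ∎
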